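# PN-CV: The Minimax Value of Non-optimal Information in Smooth Imperfect Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence-based imitation learning observes a mixture of optimal and non-optimal demonstrations, some scored with their probability of being optimal. PN-GAIL argues that the non-optimal part contains useful information. We determine how useful it can be in a nonparametric model. We assume known dynamics, Hölder-smooth occupancy densities on $[0,1]^d$, a non-optimal density bounded below, and a class prior bounded away from 0 and 1. Scores are exact or carry additive Gaussian noise. We find the minimax imitation gap against Hölder rewards for all sample sizes and all noise levels up to 1. The bounds match up to constants, except for a logarithm at one critical reward smoothness. When the non-optimal density is the smoother one, $n$ exactly scored imperfect demonstrations can be worth nearly $n^2$ perfect ones, and they are never worth more than order $n^2$. The optimal estimator uses the non-optimal weights as a learned control variate. No average of per-sample contributions fixed in advance improves on the rate for $n$ perfect demonstrations.

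## 1 Introduction

Generative Adversarial Imitation Learning (GAIL) learns a policy by matching the distribution of demonstrated state-action pairs (Ho & Ermon, 2016). When only some demonstrations are optimal, the distribution to be matched is one component of a mixture. Wu et al. (2019) identify this component through confidence scores on a subset of the data. Their method 2IWIL predicts the missing scores and weights each pair by its confidence $r$.

Liu et al. (2025) observe that this discards the complementary weight $1-r$. Their method, Positive-Negative GAIL (PN-GAIL), gives both weights to the discriminator. They describe its optimal discriminator and bound the estimation error of its confidence classifier. These results leave open how much any learner can gain from the non-optimal component. One might expect that the best outcome is to do as well as if every demonstration had been optimal.

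A learner can do polynomially better than that. A score reveals the ratio of the two component densities at a point, so regularity of one component helps to estimate the other. The transfer also works against the learner: roughness of either component acts as noise, even when the scores are exact. We quantify both effects in the model of Section 3, which assumes Hölder densities, coverage by the non-optimal demonstrator, a non-degenerate class prior and known dynamics. We make three contributions:

1. We construct an estimator based on positive-negative control variates (PN-CV) and bound its imitation gap.
2. We prove a lower bound for all learners that matches up to constants, apart from one logarithm at reward smoothness $d/2$. We also prove that averages with fixed weights cannot beat the rate for perfect demonstrations.
3. We characterize when imperfect demonstrations beat perfect ones, how large the gain can be, and how many exact scores are needed to break even in total variation.

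## 2 Related Work

**Imitation learning with confidence scores** Wu et al. (2019) introduce the data model, 2IWIL and IC-GAIL. Liu et al. (2025) add the negative risk and a balanced classifier. Their finite-sample guarantees concern the classifier or the discriminator, and retain a term of order $n_c^{-1/2}$ in the number $n_c$ of scores. Minimax analyses such as Rajaraman et al. (2020; 2021) treat tabular problems with expert trajectories. Göpfert et al. (2019) study when unlabeled data can improve classification rates.

**Density estimation under adversarial losses** The rates for estimating one smooth density from its own samples are known (Singh et al., 2018; Liang, 2021). They are our benchmark for perfect demonstrations. Holzmann & Meister (2026) estimate a smooth density ratio from two samples. In our problem values of the ratio are observed, and a component density is the target.

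**Control variates and recovery from point values** Bakhvalov (1959) obtained optimal integration rates using a fitted control variate, with a lower bound that hides bumps between sample points. Blanchet et al. (2023) give a recent treatment. Krieg et al. (2022) recover smooth functions from random points without logarithmic loss, and Lemma B.2 uses their idea of adapting the local scale to the sample. DeVore et al. (2025) track how regression rates depend on the noise level.

Our coarse-scale estimator is the difference estimator of missing-data analysis and prediction-powered inference (Robins et al., 1994; Angelopoulos et al., 2023). Our fine-scale estimator is related to multiplicative correction (Hjort & Glad, 1995). Our lower bound uses the integration by parts behind the van Trees inequality (Gill & Levit, 1995). To our knowledge, the rate for two unknown densities coupled by scores has not been determined before.

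## 3 Preliminaries

**Demonstrations** We consider a discounted Markov decision process (MDP) whose state-action pairs $x$ range over $[0,1]^d$. Its dynamics and initial distribution are known. Write $p_\pi$ for the normalized occupancy measure of a policy $\pi$, and $p_{\rm opt},p_{\rm non}$ for those of the optimal and non-optimal demonstrators. With class prior $\eta$, set

$$p_+=\eta p_{\rm opt},\qquad p_-=(1-\eta)p_{\rm non},\qquad p=p_++p_-,\qquad r=p_+/p .$$

The learner receives $n=n_c+n_u$ independent draws from $p$. Of these, $n_c\ge3$ carry a score

$$y=r(x)+\sigma Z,$$

with independent standard normal noise $Z$ and $\sigma\in[0,1]$. Scores are not clipped. The case $\sigma=0$ is the data model of 2IWIL and PN-GAIL. The latter solves

$$\min_\pi\max_D\ \mathbb E_{p_\pi}[\log D]+\mathbb E_p[r\log(1-D)]+\mathbb E_p[(1-r)\log D].\tag{1}$$

**Smoothness** For $s>0$ let $j=\lceil s\rceil-1$. The Hölder norm $\|f\|_{H^s}$ is the maximum of the supremum norms of the derivatives of order at most $j$ and the $(s-j)$-Hölder seminorms of those of order $j$. Set $\|f\|_{H^0}=\sup|f|$. For fixed $\alpha,\beta>0$ and $L\ge3$, we assume

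$$\|p_{\rm opt}\|_{H^\alpha}\le L,\quad \|p_{\rm non}\|_{H^\beta}\le L,\quad p_{\rm non}\ge \frac1L,\quad \frac1L\le\eta\le1-\frac1L.\tag{2}$$

The learner knows $\alpha,\beta,L,\sigma$, but not $\eta$.

**Imitation gap** Fix a reward smoothness $\kappa\ge0$. For a signed measure $\mu$, define

$$\|\mu\|_*=\sup_{\|f\|_{H^\kappa}\le1}\Big|\int f\,d\mu\Big|.$$

Then $\|p_\pi-p_{\rm opt}\|_*$ is the largest difference in normalized return over these rewards. The demonstrator need not maximize them. Up to constants, the gap is the total variation distance for $\kappa=0$ and the 1-Wasserstein distance for $\kappa=1$. The minimax gap is

$$\mathcal R=\inf_{\hat\pi}\ \sup\ \mathbb E\|p_{\hat\pi}-p_{\rm opt}\|_*,$$

where the supremum is over MDPs and demonstrators satisfying Eq. (2). Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,\alpha,\beta,\kappa,L$. Finally, put

$$\Phi_s(T)=T^{-1/2}+T^{-\frac{s+\kappa}{2s+d}}.$$

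For $\kappa\ne d/2$, this is the classical minimax rate for estimating an $s$-smooth density from $T$ samples (Liang, 2021). Thus $\Phi_\alpha(n)$ is the rate for $n$ perfect demonstrations.

## 4 Approach

We first explain how non-optimal information can change a rate, then give the estimator and the bounds. Longer proofs are in Appendix B.

### 4.1 Motivation

Take $d=4$, $\alpha=1$, $\beta=2$ and $\kappa=0$. From $n$ perfect demonstrations, the best gap is $n^{-1/6}$. The obstacle is the fluctuation in how many samples land in each small region. Weighting samples by $r$ or $1-r$ retains this fluctuation.

Now suppose that all $n$ imperfect demonstrations have exact scores. The smoother density $p_-$ can be estimated at rate $n^{-1/4}$. The odds $\rho=r/(1-r)$ are observed without noise and can be interpolated at rate $n^{-1/4}$. Since $p_+=\rho p_-$, the optimal component can be estimated at rate $n^{-1/4}$ too. This would require $n^{3/2}$ perfect demonstrations.

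### 4.2 Positive-negative control variates

To handle few scores, noise and smoother rewards, we use a version of $p_+=\rho p_-$ that stays exact when $\rho$ is replaced by an estimate.

**Theorem 4.1.** *For a bounded measurable function $h$, let $W_h=y-h(x)(1-y)$. Then*

$$p_+=h\,p_-+\mathbb E[W_h\mid x]\,p,\qquad \mathbb E[W_h^2\mid x]=(1-r)^2(\rho-h)^2+\sigma^2(1+h)^2.\tag{3}$$

Both identities follow from $W_h=(1-r)(\rho-h)+\sigma(1+h)Z$.

The choice $h=0$ gives the weighting of 2IWIL. The choice $h=-1$ gives $W_h=1$, which needs no score, and recovers the relation $p_+=p-p_-$ underlying IC-GAIL. A learned $h\approx\rho$ makes the positive and negative weights nearly cancel. When $\beta>\alpha$, PN-CV uses whichever of the last two choices has the smaller variance bound at fine scales.

### 4.3 Theoretical analysis

Let $u=\max\{\alpha,\beta\}$ and $v=\min\{\alpha,\beta\}$. Define an effective noise level and two effective sample sizes:

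$$\tau=\sigma+n_c^{-u/d}+n^{-\frac{v}{2v+d}},\qquad N=\min\Big\{n,\frac{n_c}{\tau^2}\Big\},\qquad M=\max\Big\{n,\frac{n_c}{(\sigma+n_c^{-\alpha/d})^2}\Big\}.\tag{4}$$

**Theorem 4.2.** *Under Eq. (2), if $\kappa\ne d/2$, the policy returned by PN-CV satisfies*

$$\mathbb E\|p_{\hat\pi}-p_{\rm opt}\|_*\lesssim\Phi_u(N)+\Phi_\alpha(M).$$

*For $\kappa=d/2$, the bound holds with an additional factor $\log n$.*

The next theorem shows that no other objective or classifier improves on this rate.

**Theorem 4.3.** *For all $\kappa\ge0$, $n_c\ge3$, $n_u\ge0$ and $\sigma\in[0,1]$,*

$$\mathcal R\gtrsim\Phi_u(N)+\Phi_\alpha(M).$$

*The bound holds for randomized learners, already in the MDP with one state and action space $[0,1]^d$.*

The learner has two sources of information: sample locations and scores. Estimating the smoother component requires both, which explains the minimum in $N$. Once that component is known, either source determines the other, which explains the maximum in $M$.

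The last term of $\tau$ is the amplitude of the detail in the rougher component that $n$ locations cannot resolve. This detail perturbs the scores as noise would. To prove that it does so even for $\sigma=0$, we move the unknown densities in a direction that depends on the scored locations and leaves every observed score unchanged.

The gain in Section 4.1 also requires more than a better fixed weighting.

**Theorem 4.4.** *Suppose all $n$ demonstrations have exact scores. Let*

$$\hat p=\frac1n\sum_{l=1}^n\mathsf W(x_l,r(x_l)),$$

*where $\mathsf W$ is any measurable map to finite signed measures, chosen before seeing the data. There is an instance satisfying Eq. (2), with $\eta=1/2$ and $p_{\rm non}\equiv1$, on which $\mathbb E\|\hat p-p_{\rm opt}\|_*\gtrsim\Phi_\alpha(n)$.*

This covers both weighted empirical measures that enter Eq. (1), together with their linear combinations and linear smoothings. It does not cover subsequent nonlinear processing, such as the min-max step itself. Theorem 4.3 applies to that step.

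### 4.4 Overall algorithm

PN-CV estimates $p$, uses the scores to fit the smoother component, and divides to obtain a confidence predictor. It corrects this predictor on fresh data to estimate $p_+$ and $p_-$ at coarse scales. If $\beta>\alpha$, it fills in the fine scales of $p_+$ using Eq. (3). It then matches a policy to the estimate. Appendix A gives the details. Our guarantees are statistical, and we do not bound the cost of the matching step.

## 5 Consequences

We use the rate to answer three questions under Eq. (2). When do imperfect demonstrations beat perfect ones? How large can the gain be? How many scores are needed to break even?

### 5.1 When imperfect demonstrations are better

**Corollary 5.1.** *Fix $d,\alpha,\beta,\kappa,L$. Along a sequence of $(n_c,n_u,\sigma)$, we have $\mathcal R/\Phi_\alpha(n)\to0$ if and only if*

$$\beta>\alpha,\qquad\kappa<d/2,\qquad n_c/n^{\frac d{2\alpha+d}}\to\infty,\qquad\sigma^2n/n_c\to0.$$

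*Proof.* If either of the first two conditions fails, then $\Phi_u(N)\ge\Phi_u(n)\asymp\Phi_\alpha(n)$. The last two together are equivalent to $M/n\to\infty$, and hence to $\Phi_\alpha(M)=o(\Phi_\alpha(n))$. If all four hold, then $n\to\infty$, $N\asymp n$ and $\Phi_\beta(n)=o(\Phi_\alpha(n))$. ∎

### 5.2 The gain is at most a square

**Corollary 5.2.** *We always have $\mathcal R\gtrsim\Phi_\alpha(n^2)$. If $\beta>\alpha=d/2$, $\kappa=\sigma=0$ and $n_c=n$, then $\mathcal R\asymp\Phi_\alpha(n^{4\beta/(2\beta+d)})$. This exponent tends to 2 as $\beta\to\infty$.*

*Proof.* If $\alpha\le d/2$, then $M\le n^2$. If $\alpha\ge d/2$, then $\Phi_\alpha(n^2)\le2n^{-1/2}\lesssim\mathcal R$. In the stated case, $N\asymp n$ and $M=n^2$, so $\mathcal R\asymp n^{-\beta/(2\beta+d)}$, while $\Phi_\alpha(T)\asymp T^{-1/4}$. ∎

### 5.3 Number of confidence scores

**Corollary 5.3.** *Let $\kappa=\sigma=0$. The number of scores necessary and sufficient for $\mathcal R\lesssim\Phi_\alpha(n)$ has order*

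$$n^{\frac d{2\beta+d}}\quad\text{if }\beta\le\alpha,\qquad\qquad n^{\frac\alpha\beta\cdot\frac d{2\alpha+d}}\quad\text{if }\beta\ge\alpha.$$

*Proof.* Since $M\ge n$, only $N$ matters. For $\beta\le\alpha$ we need $N\gtrsim n$, which by Eq. (4) means $n_c\gtrsim n^{d/(2\beta+d)}$. For $\beta\ge\alpha$, put $\epsilon=n^{-\alpha/(2\alpha+d)}$. We need

$$\min\{n,\ n_c^{1+2\beta/d},\ n_c\epsilon^{-2}\}\gtrsim\epsilon^{-2-d/\beta}.$$

The first entry always satisfies this bound. Each of the others does so exactly when $n_c\gtrsim\epsilon^{-d/\beta}$. ∎

For fixed $\alpha$, the exponent ranges over all of $(0,1)$ as the smoothness of the non-optimal demonstrator varies.

## 6 Conclusion

For smooth occupancy densities with coverage, the value of non-optimal information is described by two effective sample sizes. A smoother non-optimal demonstrator can make exactly scored imperfect data worth almost the square of its size in perfect data. A rougher one increases the number of scores required. Our results assume known smoothness and dynamics, and the lower bound is a worst case over MDPs. Adaptation to unknown smoothness, sharp dependence on the coverage constant, and the logarithm at $\kappa=d/2$ remain open.

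# Appendices

Throughout, $m=n_c$ and $q=\lceil\max\{u,\kappa\}\rceil+3$. A *resolution* is a number $k\in\{1,2^d,2^{2d},\dots\}$. It divides $[0,1]^d$ into $k$ equal cubes. Let $\Pi_k$ be the $L^2$ projection onto functions that are polynomials of degree at most $q$ on each cube. These spaces are nested. For a measure $\mu$, set $\Pi_k\mu=\sum_i(\int\varphi_i\,d\mu)\varphi_i$, where $(\varphi_i)$ is an orthonormal basis of the space.

## A Algorithm

**Algorithm 1** PN-CV

1. Split the scored and unlabeled data evenly into three folds. For a weight $W$, let $S_{\rm all}[W]$ be the average of $W_l\delta_{x_l}$ over all points of fold 3. Let $S_c[W]$ be the average over its scored points.
2. Project the empirical measure of fold 1 at a resolution of order $n^{d/(2v+d)}$. Clip the result to $[L^{-2},L]$ and call it $\bar p$.
3. Apply the regression of Lemma B.2 to the scored points of fold 2.
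   - If $\alpha\ge\beta$, use responses $y\bar p(x)$ to obtain $\hat f$, and set $\hat r=\mathrm{clip}_{[0,1]}(\hat f/\bar p)$.
   - Otherwise use responses $(1-y)\bar p(x)$, and set $\hat r=1-\mathrm{clip}_{[0,1]}(\hat f/\bar p)$.
4. Set $P_+=S_{\rm all}[\hat r]+S_c[y-\hat r]$ and $P_-=S_{\rm all}[1-\hat r]-S_c[y-\hat r]$.
5. Let $k$ and $K$ be the smallest resolutions at least $N^{d/(2u+d)}$ and $M^{d/(2\alpha+d)}$, respectively. Then $k\le K$.
6. If $\alpha\ge\beta$, set $\hat p_+=\Pi_kP_+$. Otherwise choose $h$ and $E$ as follows.
   - If $M=n$, set $h=-1$ and $E=S_{\rm all}[1]$.
   - If $M>n$, regress $y$ on $x$ in fold 2 by Lemma B.2, and clip to $[0,1-L^{-3}]$ to obtain $\tilde r$. Set $h=\tilde r/(1-\tilde r)$ and $E=S_c[W_h]$.

   Then set $\hat p_+=\Pi_kP_++(\Pi_K-\Pi_k)(h\,\Pi_kP_-+E)$.
7. Set $\hat\eta=\mathrm{clip}_{[1/L,1]}(\int\hat p_+)$. Return a policy minimizing $\|p_\pi-\hat p_+/\hat\eta\|_*$ to within $1/n$.

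## B Derivations and Proofs

### B.1 Two estimation lemmas

Rescaling a basis on the unit cube gives $\sum_i\varphi_i(x)^2\lesssim k$. Therefore, if $U$ is the centered average of $T$ i.i.d. measures $W_l\delta_{x_l}$, then

$$\mathbb E\|\Pi_kU\|_2^2\lesssim k\,\mathbb E[W^2]/T.\tag{5}$$

Taylor's theorem gives $\|f-\Pi_kf\|_2\lesssim k^{-s/d}\|f\|_{H^s}$ for $0\le s\le q$.

**Lemma B.1.** *Let $k\le K$ be resolutions and $0<s\le q$.*

*(i) We have $\|(\Pi_K-\Pi_k)f\|_*\lesssim k^{-\kappa/d}\|f\|_2$ and $\|f-\Pi_kf\|_*\lesssim k^{-(s+\kappa)/d}\|f\|_{H^s}$.*

*(ii) Suppose $\mathbb E\|\Pi_{k'}U\|_2^2\lesssim k'/T$ at every resolution $k'$, and $K\lesssim T^{d/(2s+d)}$. Then $\mathbb E\|\Pi_KU\|_*\lesssim\Phi_s(T)$, with an additional factor $\log(2K)$ if $\kappa=d/2$.*

*Proof.* If $g$ is orthogonal to the range of $\Pi_k$ and $\|\phi\|_{H^\kappa}\le1$, then

$$\Big|\int\phi g\Big|=\Big|\int(\phi-\Pi_k\phi)g\Big|\lesssim k^{-\kappa/d}\|g\|_2.$$

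This proves (i). Telescoping over successive resolutions gives

$$\mathbb E\|\Pi_KU\|_*\lesssim T^{-1/2}\sum_{k'\le K}(k')^{1/2-\kappa/d}.$$

Summing this geometric series proves (ii). ∎

**Lemma B.2.** *Let $(x_l,e_l)$, $l\le m$, be i.i.d., where $x_l$ has a density in $[L^{-2},L]$. Suppose we observe $x_l$ and $f(x_l)+e_l$, with $\|f\|_{H^s}\lesssim1$ and $0<s\le q$. There is an estimator with*

$$\mathbb E\|\hat f-f\|_2^2\lesssim m^{-2s/d}+\mathbb E[e^2].$$

*The errors need not be centered or independent of the locations.*

*Proof.* On the unit cube, the Lipschitz constant of a polynomial of degree at most $q$ is at most a constant times its supremum norm. Hence there is a constant $l_0$ with the following property. If a cube is divided into $2^{l_0d}$ equal subcubes and one point is chosen in each, then the supremum norm of any such polynomial on the cube is at most twice its largest absolute value at these points.

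Call a dyadic cube *filled* if each of these subcubes contains a sample. Let $j_*$ be the largest integer with $2^{j_*d}\le m$, and let $Q_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x$. Choose the largest $j=j(x)\le j_*$ for which $Q_j(x)$ is filled. Select the first sample in each subcube, and fit a polynomial of degree at most $q$ minimizing the largest residual at those samples. Its value at $x$ is $\hat f(x)$. If no such $j$ exists, put $\hat f(x)=0$. This has probability $\lesssim e^{-cm}$.

Comparing the fit with a Taylor polynomial of $f$, on the event $j(x)=j$ we obtain

$$|\hat f(x)-f(x)|^2\lesssim2^{-2js}+\sum_Ae_A^2,$$

where $e_A$ is the error of the first sample in the subcube $A$.

For $j<j_*$, this event implies that one of the $2^{l_0d}$ subcubes $S$ of $Q_{j+1}(x)$ is empty. A given $S$ is empty with probability at most $\exp(-cm2^{-jd})$. Conditional on $S$ being empty and $A$ nonempty, the first sample in $A$ has the law of $(x_1,e_1)$ given $x_1\in A\setminus S$. The set $A\setminus S$ has at least half the volume of $A$. Therefore

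$$\mathbb E\big[|\hat f(x)-f(x)|^2\mathbf 1_{j(x)=j}\big]\lesssim e^{-cm2^{-jd}}\Big(2^{-2js}+2^{jd}\,\mathbb E[e_1^2\mathbf 1_{x_1\in Q_j(x)}]\Big).$$

For $j=j_*$ the same bound holds without conditioning on $S$, since the exponential is then bounded below. Integrating over $x$ turns the last term in parentheses into $\mathbb E[e^2]$. Summing over $j\le j_*$ completes the proof. ∎

### B.2 Proof of Theorem 4.2

We omit the logarithmic factor from Lemma B.1(ii), noting that $\log(2K)\lesssim\log n$. Equation (2) gives $L^{-2}\le p\le L$, $r\le1-L^{-3}$ and $\|p\|_{H^v}+\|r\|_{H^v}\lesssim1$. Each fold has order $n$ points, of which order $m$ are scored.

**The confidence predictor** Equation (5) and the approximation bound give $\mathbb E\|\bar p-p\|_2^2\lesssim n^{-2v/(2v+d)}$. If $\alpha\ge\beta$, the responses in step 3 are

$$y\bar p=p_++r(\bar p-p)+\sigma Z\bar p.$$

Apply Lemma B.2 with $s=u$, conditionally on fold 1. It gives $\mathbb E\|\hat f-p_+\|_2^2\lesssim\tau^2$. If $\alpha<\beta$, the same argument applies to $p_-$. Since $p$ and $\bar p$ are bounded below, both cases yield

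$$\mathbb E\|\hat r-r\|_2^2\lesssim\tau^2.$$

**Coarse scales** Given folds 1 and 2, the measures $P_\pm$ have means $p_\pm$. Apply Eq. (5) to each of their two summands. At every resolution $k'$,

$$\mathbb E\|\Pi_{k'}(P_\pm-p_\pm)\|_2^2\lesssim k'\Big(\frac1n+\frac{\tau^2}m\Big)\lesssim\frac{k'}N.\tag{6}$$

If $\alpha\ge\beta$, Lemma B.1 now gives $\mathbb E\|\hat p_+-p_+\|_*\lesssim\Phi_u(N)$.

**Fine scales** Let $\alpha<\beta$ and $U=E-(p_+-hp_-)$. By Theorem 4.1, $U$ is centered given folds 1 and 2. If $M>n$, Lemma B.2 gives $\mathbb E\|h-\rho\|_2^2\lesssim\sigma^2+m^{-2\alpha/d}$, and Eq. (3) gives the same bound for $\mathbb E[W_h^2]$. If $M=n$, then $E$ averages order $n$ unit weights. In either case $|h|\lesssim1$, and Eq. (5) gives $\mathbb E\|\Pi_{k'}U\|_2^2\lesssim k'/M$. Now

$$\hat p_+-p_+=\Pi_k(P_+-p_+)+(\Pi_K-\Pi_k)\big[h(\Pi_kP_--p_-)\big]+(\Pi_K-\Pi_k)U-(p_+-\Pi_Kp_+).$$

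By Lemma B.1, the first term has expected norm $\lesssim\Phi_\beta(N)$, and the last two have expected norm $\lesssim\Phi_\alpha(M)$. By Eq. (6) and Lemma B.1(i), the second has expected norm at most a constant times

$$k^{-\kappa/d}\big(\sqrt{k/N}+k^{-\beta/d}\big)\lesssim\Phi_\beta(N).$$

**The policy** The constant reward 1 is allowed, so $|\hat\eta-\eta|\le\|\hat p_+-p_+\|_*$. Hence $\|\hat p_+/\hat\eta-p_{\rm opt}\|_*\le2L\|\hat p_+-p_+\|_*$. The optimal demonstrator is feasible in step 7, so

$$\|p_{\hat\pi}-p_{\rm opt}\|_*\le4L\|\hat p_+-p_+\|_*+1/n.\qquad∎$$

### B.3 Proof of Theorem 4.3

In the one-state MDP, every density on $[0,1]^d$ is an occupancy measure. We construct random instances from a coarse signal $w$ and a fine nuisance $\zeta$.

**Step 1: Splines.** Let $B$ be the tensor-product cardinal B-spline of order $q$, supported on $[0,q]^d$. We use the following standard facts (de Boor, 2001). It is nonnegative and $C^{q-2}$, and its integer translates sum to 1. It is also a combination, with coefficients in $[0,1]$, of those B-splines on any dyadically refined grid whose supports lie within its own.

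Fix an integer $l_1$ with $2^{l_1}\ge2q$, and put

$$\psi(x)=B(2^{l_1}x)-B(2^{l_1}x-q\mathbf e_1),$$

where $\mathbf e_1$ is the first coordinate vector. This function is supported in the unit cube, has integral zero, and satisfies $|\psi|\le1$. Let $\psi_1,\dots,\psi_k$ be its copies, of the same height, on the cubes $Q_1,\dots,Q_k$ of resolution $k$. For a resolution $K\ge2^{l_1d}k$, write $B_i(x)=B(K^{1/d}x-i)$ for the translates that meet the unit cube. Then

$$\psi_j=\sum_ic_{ji}B_i,\qquad|c_{ji}|\le1,\qquad c_{ji}=0\ \text{ unless }\operatorname{supp}B_i\subseteq Q_j.\tag{7}$$

Fix a small constant $\delta\le1/10$, to be chosen below, and let $A=\max\{\delta^{-2},2^{l_1(d+2u)}\}$. The construction takes smoothness indices $s'\le s\le u$ and numbers $T,T'$ with

$$\delta^2T\ge1,\qquad T'\ge AT.\tag{8}$$

Let $k$ be any resolution with $k^{1+2s/d}\le\delta^2T$. Let $K$ be the largest resolution with $K^{1+2s'/d}\le\delta^2T'$. Equation (8) ensures $K\ge2^{l_1d}k$. Define

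$$\varepsilon=\sqrt{k/T},\qquad\nu=\sqrt{K/T'},\qquad w=\varepsilon\sum_j\theta_j\psi_j,\qquad\zeta=\nu\sum_iz_iB_i.$$

Draw all $\theta_j,z_i$ independently from the density $\varpi(z)=\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. Its extension by zero is $C^1$, and its Fisher information is 10. For every draw, $|w|,|\zeta|\le\delta$ and

$$\|w\|_{H^s}\lesssim\varepsilon k^{s/d}\le\delta,\qquad\|\zeta\|_{H^{s'}}\lesssim\nu K^{s'/d}\le\delta.$$

**Step 2: Instances.** Given functions $F,G$, put $p_+=F/\int(F+G)$ and $p_-=G/\int(F+G)$. Define $\xi$ by $F+G=2e^\xi$. We use four families.

| Family | $(s,s')$ | $F$ | $G$ | $\xi$ |
|---|---|---|---|---|
| I | $(u,u)$ | $e^w$ | $e^w$ | $w$ |
| II | $(\alpha,\alpha)$ | $2e^{w-\zeta}-1$ | $1$ | $w-\zeta$ |
| III | $(u,u)$ | $e^{w-\zeta}$ | $2-e^{w-\zeta}$ | $0$ |
| IV | $(u,v)$ | $e^w$ | $2e^\zeta-e^w$ | $\zeta$ |

In family IV, exchange $F$ and $G$ if $\alpha<\beta$. In every family, $\|F-1\|_{H^\alpha}+\|G-1\|_{H^\beta}\lesssim\delta$. Thus Eq. (2) holds for small $\delta$. In family I, $r=1/2$. In the other families, $r(x)$ is a fixed smooth function of $w(x)-\zeta(x)$.

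We will impose three conditions:

- (a) $T\ge n$ if $\xi$ involves $w$.
- (b) $T'\ge n$ if $\xi$ involves $\zeta$.
- (c) $T\max\{\sigma,\nu\}^2\ge m$, except in family I.

**Step 3: The signal cannot be recovered.** We claim that under (a)–(c), every estimator $\hat\theta_j\in[-1,1]$ satisfies

$$\mathbb E|\hat\theta_j-\theta_j|\ge c_0,\tag{9}$$

where $c_0>0$ depends only on $d$ and $q$.

We first make the locations independent of the parameters. For an integer $\Lambda\ge6$, consider an experiment with $\Lambda m$ scored and $\Lambda n$ unscored locations, all independent and uniform. Each location also carries an independent bit with success probability $b(x)=e^{\xi(x)}/2\in[1/3,2/3]$. Successful locations have density $p$. We can therefore simulate the original data from the first $m$ scored and the first $n_u$ unscored successes. By Hoeffding's inequality, there are too few successes with probability at most $2e^{-\Lambda/18}$. In that event, output $\hat\theta_j=0$.

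In this experiment, define a directional derivative $\partial$ in $(\theta,z)$ as follows.

*Case 1: family I, or $\sigma\ge\nu$.* Take $\partial=\partial/\partial\theta_j$. Let $\mathcal L$ be the product of the prior density and the likelihoods of the bits and scores. In family I the scores do not depend on the parameters, so their factor is omitted. Hold all observations and the learner's random seed fixed.

*Case 2: families II–IV with $\sigma<\nu$.* Let $I$ be the set of indices $i$ such that $B_i$ is nonzero at some scored location. Take

$$\partial=\frac\partial{\partial\theta_j}+\frac\varepsilon\nu\sum_{i\in I}c_{ji}\frac\partial{\partial z_i}.$$

By Eq. (7), $\partial\zeta=\varepsilon\psi_j=\partial w$ at every scored location. Thus $r$ at these locations is constant along lines in direction $\partial$. Let $\mathcal L$ be the product of the prior density and the likelihood of the bits. Hold the locations, bits, noise variables $Z$ and random seed fixed. All scores then stay constant along these lines.

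In both cases, $\hat\theta_j$ is constant along the lines, $\partial\theta_j=1$, and $\mathcal L$ vanishes on the boundary of the parameter cube. Integration by parts along each line gives

$$\mathbb E[(\hat\theta_j-\theta_j)\,\partial\log\mathcal L]=1.\tag{10}$$

We bound the second moment of each part of $\partial\log\mathcal L$. Each part is a sum of conditionally independent centered terms. For the prior we condition on the locations, and for the bits and scores we also condition on the parameters. Let $J$ count the scored locations in $Q_j$, so that $\mathbb EJ=\Lambda m/k$. At most $q^dJ$ indices $i\in I$ have $c_{ji}\ne0$.

- *Prior.* The coordinate $\theta_j$ contributes 10. In Case 2 the coordinates $z_i$ contribute at most $10q^d(\varepsilon/\nu)^2\,\mathbb EJ\lesssim\Lambda m/(T\nu^2)\le\Lambda$, by (c).
- *Scores.* These contribute only in Case 1, outside family I. Since $|\partial r|\lesssim\varepsilon\mathbf 1_{Q_j}$, the contribution is $\lesssim\Lambda m/(T\sigma^2)\le\Lambda$.
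- *Bits.* A bit at $x$ contributes $(\partial\xi)^2b/(1-b)\le2(\partial\xi)^2$. If $\xi$ involves $w$, the total due to $\partial w$ is $\lesssim\Lambda n/T\le\Lambda$, by (a).

It remains to bound the contribution of $\partial\zeta$ to the bits, in Case 2 when $\xi$ involves $\zeta$. At scored locations $\partial\zeta=\varepsilon\psi_j$, giving a total $\lesssim\Lambda m/T\le\Lambda$. The unscored locations are independent of $I$. Moreover, $|\partial\zeta|\le\varepsilon$, and its support has volume $\lesssim J/K$. Their total is therefore at most a constant times

$$\Lambda n\varepsilon^2\,\frac{\mathbb EJ}K=\Lambda^2\,\frac n{T'}\cdot\frac m{T\nu^2}\le\Lambda^2,$$

by (b) and (c).

Thus $\mathbb E(\partial\log\mathcal L)^2\le C\Lambda^2$. Equation (10) and Cauchy–Schwarz give $\mathbb E(\hat\theta_j-\theta_j)^2\ge1/(C\Lambda^2)$. Since $|\hat\theta_j-\theta_j|\le2$, the absolute error in the original experiment is at least

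$$\frac1{2C\Lambda^2}-2e^{-\Lambda/18}.$$

A sufficiently large constant $\Lambda$ proves Eq. (9).

**Step 4: From the signal to the imitation gap.** Regard $F$ as a function of $(w,\zeta)$, and let $\chi\in\{1,2,-1\}$ be its derivative in $w$ at $(0,0)$. Then $\int F=1+O(\delta)$ and

$$\int\psi_jF(w,\zeta)=\int\psi_jF(0,\zeta)+\frac{\varepsilon\|\psi\|_2^2}k\big(\chi\theta_j+O(\delta)\big).$$

The first term on the right has mean zero. Indeed, $\mathbb EF(0,\zeta(x))$ is periodic under the lattice $K^{-1/d}\mathbb Z^d$, and the positive and negative parts of $\psi_j$ differ by a lattice translation.

The covariance of $F(0,\zeta(x))$ and $F(0,\zeta(x'))$ is $O(\nu^2)$, and it vanishes when $\|x-x'\|_\infty>qK^{-1/d}$. The standard deviation of that first term is therefore at most a constant times

$$\frac\nu{\sqrt{kK}}=\frac\varepsilon k\sqrt{T/T'}\le\frac{\delta\varepsilon}k.$$

Given a learner, let $\hat\theta_j$ be $k\int\psi_j\,dp_{\hat\pi}/(\chi\varepsilon\|\psi\|_2^2)$, clipped to $[-1,1]$. Equation (9) gives

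$$c_0\le\frac{Ck}\varepsilon\,\mathbb E\Big|\int\psi_j\,d(p_{\hat\pi}-p_{\rm opt})\Big|+C\delta.$$

Neither $c_0$ nor $C$ depends on $\delta$, so we now fix $\delta$ with $C\delta\le c_0/2$. Every signed sum $\sum_j\pm\psi_j$ has $H^\kappa$ norm $\lesssim k^{\kappa/d}$. Hence

$$\|\mu\|_*\gtrsim k^{-\kappa/d}\sum_j\Big|\int\psi_j\,d\mu\Big|.\tag{11}$$

It follows that $\mathcal R\gtrsim\varepsilon k^{-\kappa/d}$. Taking $k=1$, and then the largest admissible $k$, yields

$$\mathcal R\gtrsim\Phi_s(T).$$

**Step 5: Choice of parameters.** In family I, take $T=n/\delta^2$ and $T'=AT$. This gives $\mathcal R\gtrsim\Phi_u(n)$.

In family II take $T=C_1M$, and in family III take $T=C_1m/(\sigma+m^{-u/d})^2$. In both, let $T'=AT$, with $C_1$ a large constant. Equation (8) and conditions (a) and (b) hold. To check (c), note that $T\ge C_1m/(\sigma+m^{-s/d})^2$.

- If $\sigma\ge m^{-s/d}$, then $T\sigma^2\ge C_1m/4\ge m$.
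- Otherwise $T\ge C_1m^{1+2s/d}/4$. For large $C_1$ this gives $K\ge Am$, so $T\nu^2=K/A\ge m$.

These two families give $\mathcal R\gtrsim\Phi_\alpha(M)$ and $\mathcal R\gtrsim\Phi_u\big(m/(\sigma+m^{-u/d})^2\big)$.

In family IV, take $T'=n/\delta^2$. Then $K\asymp n^{d/(2v+d)}$ and $\nu\asymp n^{-v/(2v+d)}$. Put $T=m/\nu^2=mT'/K$. If $K\ge Am$, then Eq. (8) and (a)–(c) hold, giving

$$\mathcal R\gtrsim\Phi_u\big(m\,n^{2v/(2v+d)}\big).$$

If $K<Am$, then $m\,n^{2v/(2v+d)}\gtrsim n$, and the same bound follows from family I. Finally,

$$N\asymp\min\Big\{n,\ \frac m{(\sigma+m^{-u/d})^2},\ m\,n^{2v/(2v+d)}\Big\}.$$

The four bounds together prove the theorem. ∎

### B.4 Proof of Theorem 4.4

We may assume that the worst-case risk over instances with $\eta=1/2$ and $p_{\rm non}\equiv1$ is finite. Fix a smooth function $g$ with integral zero that equals 1 on $[0,1/2]^d$. Let $\delta$ be small and $T=C_2n$ with $C_2$ large. Choose a resolution $k\ge2^d$ with $k^{1+2\alpha/d}\le\delta^2T$, and set $\varepsilon=\sqrt{k/T}\le\delta$. In the one-state MDP, consider

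$$p_{\rm opt}=1+cg+\varepsilon\sum_{j:\,Q_j\subseteq[0,1/2]^d}\theta_j\psi_j,\qquad|c|\le2\delta,\quad\theta_j\in\{0,1\}.$$

These instances satisfy Eq. (2), with $p=(1+p_{\rm opt})/2$ and $r=p_{\rm opt}/(1+p_{\rm opt})$.

Fix $j$ and all other coordinates of $\theta$. Let $e_i(c)=\mathbb E|\int\psi_j\,d(\hat p-p_{\rm opt})|$ when $\theta_j=i$. Define

$$V(x,r)=\int\psi_j\,d\mathsf W(x,r),\qquad U(x,t)=\frac{1+t}2\,V\Big(x,\frac t{1+t}\Big).$$

Finite risk and independence make $\mathbb E|V|$ bounded over these instances, which justifies the integrations below. We have $\mathbb EV=\int U(x,p_{\rm opt}(x))\,dx$. This mean lies within $e_i(c)$ of $i\varepsilon\|\psi\|_2^2/k$ when $\theta_j=i$. Consequently,

$$\frac{\varepsilon\|\psi\|_2^2}k\le e_0(c)+e_1(c)+\int_{Q_j}\big[U(x,1+c+\varepsilon\psi_j(x))-U(x,1+c)\big]dx.$$

Average over $c$ against a fixed Lipschitz density $\omega$ supported on $[-\delta,\delta]$. After a translation in $c$, the last term becomes

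$$\int_{Q_j}\!\int U(x,1+c)\big[\omega(c-\varepsilon\psi_j(x))-\omega(c)\big]dc\,dx\ \lesssim\ \varepsilon\int_{-2\delta}^{2\delta}\mathbb E_{c,\theta_j=0}\big[|V|\mathbf 1_{Q_j}\big]dc.$$

When $\theta_j=0$, the i.i.d. variables $V_l=V(x_l,r(x_l))$ satisfy $\mathbb E|\sum_lV_l|=ne_0(c)$ and $|\mathbb EV|\le e_0(c)$. The Marcinkiewicz–Zygmund inequality states that $\mathbb E(\sum_lY_l^2)^{1/2}\lesssim\mathbb E|\sum_lY_l|$ for independent centered $Y_l$. Applying it to $V_l-\mathbb EV$ gives $\mathbb E(\sum_lV_l^2)^{1/2}\lesssim ne_0(c)$.

Let $J$ count the samples in $Q_j$. Cauchy–Schwarz, followed by Jensen's inequality conditional on $x_l$, gives

$$\mathbb E\Big(\sum_lV_l^2\Big)^{1/2}\ge\mathbb E\sum_{l:\,x_l\in Q_j}\frac{|V_l|}{\sqrt J}\ge\frac{n\,\mathbb E[|V|\mathbf 1_{Q_j}]}{\sqrt{1+np(Q_j)}}.$$

Hence $\varepsilon\,\mathbb E[|V|\mathbf 1_{Q_j}]\lesssim e_0(c)\sqrt{\varepsilon^2+n/T}\lesssim e_0(c)$. We conclude that

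$$\frac\varepsilon k\lesssim\int_{-2\delta}^{2\delta}\big(e_0(c)+e_1(c)\big)\,dc.$$

Average over uniform $\theta$ and sum over the $k/2^d$ indices $j$. By Eq. (11), the average risk under uniform $(c,\theta)$ is $\gtrsim\varepsilon k^{-\kappa/d}$. Taking $k=2^d$, and then the largest admissible $k$, gives the two terms of $\Phi_\alpha(n)$. ∎
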